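# GAUSSIAN APPROXIMATION OF PERTURBED EMPIRICAL DISTRIBUTION FUNCTIONS BEYOND THE KOMLÓS–MAJOR–TUSNÁDY RATE

Claude

*Autonomous unpublished manuscript*

We study how close the error $\sqrt n(F_n^*-F)$ of an estimator of a distribution function can be to a centred Gaussian process, in expected uniform distance. For densities on $[0,1]$ that are bounded away from zero and lie in a Hölder ball of order $\beta>0$, the minimax rate over nondecreasing estimators is exactly $n^{-1/2}\log n\,(n^{-1}\log n)^{\beta}$. No estimator improves on the Komlós–Major–Tusnády rate $n^{-1/2}\log n$ if the approximating covariance is at most $1+c(n^{-1}\log n)^{\beta/(2\beta+1)}$ times that of the Brownian bridge. For randomized estimators that need not be monotone, this threshold is sharp up to logarithms. Such estimators also admit conditionally Gaussian approximations of any polynomial order, with known covariance, for bounded densities on $[0,1]^d$.

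*Key words and phrases:* perturbed empirical distribution function, strong approximation, Brownian bridge, minimax rate, comparison of experiments.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with an unknown distribution function (d.f.) $F$. To an estimator $F_n^*$ based on the first $n$ of them we attach the error process
$$Z_n^*=\sqrt n\,(F_n^*-F).$$
Limit theorems and confidence statements for $F_n^*$ are usually obtained by replacing $Z_n^*$ with a Gaussian process. For the empirical d.f. (e.d.f.) $F_n$, with error process $Z_n$, Komlós, Major and Tusnády (KMT) [9] constructed a Brownian bridge $B$ such that
$$\mathbf E\|Z_n-B\circ F\|\le Cn^{-1/2}\log n, \tag{1.1}$$
where $\|\cdot\|$ is the supremum norm. For the e.d.f. this order cannot be improved [6, Section 4.4].

When $F$ is smooth, the kernel estimator of Nadaraya [11] has a second order advantage over $F_n$ in mean square [14]. Ralescu [13] asked when smooth estimators improve substantially on the e.d.f. He coupled Nadaraya's process with a Kiefer process, used the coupling to study the Bahadur–Kiefer remainder for small bandwidths, and proposed approximation by Brownian bridges as a further application. The behavior of that remainder for other bandwidths is described by Csörgő and Horváth [5]. Ralescu's coupling is inherited from [9], and the KMT rate remains the benchmark in recent work on kernel estimators [4]. Two obstacles stand in the way of a better rate.

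(i) (Discreteness.) The process $Z_n$ has jumps of size $n^{-1/2}$, and the sample has gaps of length about $n^{-1}\log n$. Smoothing can remove both features.

(ii) (Skewness.) The third cumulant of $Z_n(x)$ is $n^{-1/2}F(x)(1-F(x))(1-2F(x))$. Kernel smoothing with a vanishing bandwidth leaves it unchanged to first order.

We therefore allow nonlinear perturbations of the e.d.f., and ask *how nearly Gaussian the error of an estimator of a smooth d.f. can be, and what must be paid to improve on* (1.1).

There are three contributions. In the first two, the density lies in a Hölder ball of order $\beta>0$ on $[0,1]$ and is bounded away from zero.

1. Over nondecreasing estimators, the minimax mean distance to a centred Gaussian process has the exact order
$$\varepsilon_n=\frac{\log n}{\sqrt n}\Big(\frac{\log n}{n}\Big)^{\beta}. \tag{1.2}$$
It is attained by an absolutely continuous d.f. whose limiting covariance is $1+\eta$ times that of the e.d.f., for any fixed $0<\eta\le1$.

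2. If the approximating covariance exceeds that of $B\circ F$ by a fraction at most $c(n^{-1}\log n)^{\beta/(2\beta+1)}$, then (1.1) is minimax over *all* estimators. A fraction larger by a power of $\log n$ lets a randomized, not necessarily monotone estimator improve on it.

3. For such estimators a bounded density on $[0,1]^d$ is enough to reach any polynomial order, with a conditionally Gaussian process whose covariance is known to the statistician.

The closest earlier work is the theory of asymptotic equivalence of Nussbaum [12], Carter [3] and Brown, Carter, Low and Zhang [2]. It transforms a sample into nearly Gaussian data without increasing the variance. It requires $\beta>1/2$, or fewer than $\sqrt n$ cells, and its error bounds are no smaller than $n^{-1/2}$. We show that a small increase of variance makes the error exponentially small in the expected count per cell.

Several devices are borrowed. The truncation of a signed kernel to a Markov kernel is used for location families by Lou, Bresler and Pananjady [10]. Weights that produce a prescribed variance go back to Stein [15], and weights that cancel skewness appear in Klartag and Sodin [8]. The dyadic quantile transforms are those of [9] and [2], and noise is spread over dyadic levels as in [7].

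Section 2 contains the basic perturbation of the cell frequencies. The rate (1.2) is proved in Section 3, and the threshold for the variance in Section 4. Section 5 gives applications, including the multivariate result.

## 2. Gaussian perturbation of the cell frequencies

An *estimator* is a function of $X_1,\dots,X_n$ and of auxiliary random variables whose law does not depend on $F$. It need not be monotone unless we say so. Processes on $[0,1]$ are right-continuous with left limits. Approximating processes may depend on $F$ and are defined on an extension of the probability space.

We write $\ell=\log n$, $\varphi_v$ for the $N(0,v)$ density, and $\Phi$ for the standard normal d.f. The increment of a function $g$ over an interval $I$ is $g(I)$. The constants $c,C$ depend only on fixed parameters, and $n$ is large in terms of these parameters.

Our construction has two steps.

1) A Poisson count with unknown mean $\mu$ is turned into a normal variable with mean $\mu$ and slightly larger variance.

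2) The resulting Wiener process is tied down without knowledge of $F$.

Fix $L>1$ and put $x_i=i/m$, $0\le i\le m$.

**Condition 2.1.** $F(0)=0$, $F(1)=1$, and $(Lm)^{-1}\le F(x_i)-F(x_{i-1})\le L/m$ for all $i$.

**Theorem 2.1.** *For $0<\eta\le1$ there is an estimator $(Y(x_i))_{i\le m}$ with the following property. For every $F$ satisfying Condition 2.1 there is a Brownian bridge $B$ such that*
$$Y(x_i)=F(x_i)+\sqrt{(1+\eta)/n}\;B(F(x_i)),\qquad 0\le i\le m, \tag{2.1}$$
*outside an event of probability at most $Cn^2\exp(-c\eta^3n/m)$.*

The first step is the following lemma.

**Lemma 2.1.** *Let $M\ge1$, $0<\eta\le1$, $0\le a\le2$, $0\le b\le3M$, and $V(x)=ax+b$. There is a Markov kernel, depending only on $M,\eta,a,b$, which maps the Poisson law with mean $\mu$ to a law within $CM^2e^{-c\eta^3M}$ of $N(\mu,V(\mu))$ in total variation, whenever*
$$0\le\mu\le M,\qquad V(\mu)-\mu\ge\eta M.$$
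*The constants are absolute.*

*Proof.* Put $\epsilon=e^{-c\eta^3M}$ with $c$ small. We may assume that $M\epsilon$ is small, and hence that $\eta^3M$ is large, for otherwise there is nothing to prove. Let $X$ be Poisson with mean $\mu$. Then
$$\mathbf E\chi_X(z)=e^{\mu z+V(\mu)z^2/2},\qquad\text{where}\quad \chi_x(z)=e^{bz^2/2}\,(1+z+az^2/2)^x. \tag{2.2}$$
We show that $\chi_x$ is nearly a moment generating function. Let $T=c_0\eta$, with $c_0$ a small absolute constant, and define the real function
$$k_x(y)=\frac1{2\pi i}\int_{-iT}^{iT}e^{-zy}\chi_x(z)\,dz .$$
By (2.2) and $V(\mu)\ge\eta M$, we have $|\mathbf Ek_X(y)-\varphi_{V(\mu)}(y-\mu)|\le\epsilon$ for all $y$.

Call $x$ *good* if $x\le2M$ and $s^2:=V(x)-x\ge\eta M/2$. Every $x$ with $|x-\mu|\le\eta M/2$ is good, so $X$ is bad with probability at most $2e^{-\eta^2M/10}$. For $|t|\le1$ we have $|\chi_x(it)|^2\le(1+t^2)^x$, whence $\mathbf Ek_X(y)^2\le e^{MT^2}$. The Cauchy–Schwarz inequality gives
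$$\big|\mathbf E[k_X(y);\,X\text{ good}]-\varphi_{V(\mu)}(y-\mu)\big|\le C\epsilon. \tag{2.3}$$

Fix a good $x$ and put $g(z)=\log\chi_x(z)-zy$. Then $g(0)=0$, $g'(0)=x-y$, $g''(0)=s^2$, and $|g'''|\le CM$ on $|z|\le1/4$. If $c_0$ is small, it follows that $|g''-s^2|\le s^2/10$ on $|z|\le2T$. Hence, for real $|v|\le T/2$ and $|u|\le T$,
$$g(v+iu)=g(v)+iug'(v)-\tfrac12s^2u^2(1+\zeta),\qquad|\zeta|\le\tfrac1{10}. \tag{2.4}$$

Let $\theta$ minimize the convex function $g$ on $[-T/2,T/2]$. Move the contour to the polygon with vertices $-iT,\ \theta-iT,\ \theta+iT,\ iT$. Since $g\le0$ between $0$ and $\theta$, the horizontal sides contribute $O(\epsilon)$ by (2.4).

If $\theta=\pm T/2$, strong convexity gives $g(\theta)\le-s^2T^2/10$, and the vertical side also contributes $O(\epsilon)$. This case occurs whenever $|y-x|\ge R:=s^2T$.

If $\theta$ is an interior point, then $g'(\theta)=0$. The contribution of the vertical side is real, and by (2.4) it is at least
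$$\frac{e^{g(\theta)}}{2\pi}\int_{-T}^T\big(2e^{-s^2u^2/2}-e^{-0.45s^2u^2}\big)\,du .$$
This is positive because $sT\ge2$. We have shown that
$$k_x(y)\ge-C\epsilon\ \text{ for all }y,\qquad |k_x(y)|\le C\epsilon\ \text{ for }|y-x|\ge R. \tag{2.5}$$

Let $g_\pm$ be the function $g$ for $y=x\pm R$. Then
$$\int_{x-R}^{x+R}k_x(y)\,dy=\frac1{2\pi i}\int_{-iT}^{iT}\frac{e^{g_-(z)}-e^{g_+(z)}}z\,dz=1+O(\epsilon). \tag{2.6}$$
To see the last equality, move the contour to the polygon with $\theta=T/2$, on which the term with $g_+$ contributes $O(\epsilon)$. Then move the term with $g_-$ to the polygon with $\theta=-T/2$, collecting the residue $1$ at the origin.

For good $x$, let the kernel have density proportional to $k_x^+$ on $[x-R,x+R]$. For bad $x$ define it arbitrarily. For good $x$ we have $|k_x|\le1$ and $R\le5M$, so by (2.5) and (2.6) this density differs from $k_x$ by at most $CM\epsilon$ everywhere. By (2.3), the output law dominates a measure with density at least $\varphi_{V(\mu)}(y-\mu)-CM\epsilon$. Integrating over $|y-\mu|\le M$ and using $V(\mu)\le5M$ proves the lemma. ∎

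For the second step we combine two independent copies. In Sections 2–4 we put
$$\nu=n/(2+\eta/2).$$

**Lemma 2.2.** *Let $0<\eta\le1$ and $1\le\nu\tau^2\le1+\eta/4$. Suppose that on a subset of $[0,1]$ containing $1$ we observe*
$$Y_j=F+\tau W_j\circ F+e_j,\qquad j=1,2,$$
*where $F(1)=1$ and $W_1,W_2$ are independent Wiener processes on $[0,1]$. One can compute $Y$ from $Y_1,Y_2$, without knowing $F$, so that for some Brownian bridge $B$,*
$$\big\|Y-F-\sqrt{(1+\eta)/n}\;B\circ F\big\|\le C\max_j\|e_j\|$$
*on that subset, whenever $\max_j(\tau\|W_j\|+\|e_j\|)\le\eta/32$.*

*Proof.* Define $\rho$ by $\tau^2(1+\rho)/2=(1+\eta)/n$. Then $\eta/4\le\rho\le\eta$. For $\mathbf s$ in the square $\max_j|s_j-1|\le\rho/8$ put
$$\mathbf u(\mathbf s)=|\mathbf s|^{-2}\Big(\mathbf s+\sqrt{(1+\rho)|\mathbf s|^2/2-1}\;\mathbf s^{\perp}\Big),\qquad \mathbf s^\perp=(-s_2,s_1).$$
The quantity under the root is at least $\rho/2$, so $\mathbf u$ has Lipschitz constant $C\rho^{-1/2}$ on the square. Moreover $\mathbf u\cdot\mathbf s=1$ and $|\mathbf u|^2=(1+\rho)/2$. Off the square, let $\mathbf u$ be a fixed vector of the same length.

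Take $s_j=Y_j(1)$ and $Y=\mathbf u(\mathbf s)\cdot(Y_1,Y_2)$. Let $s_j^0=1+\tau W_j(1)$ and $B_j(t)=W_j(t)-tW_j(1)$. Since $\mathbf s^0$ is independent of $(B_1,B_2)$, the process $B=\mathbf u(\mathbf s^0)\cdot(B_1,B_2)/|\mathbf u|$ is a Brownian bridge. Also
$$Y_j=s_jF+\tau B_j\circ F+e_j-e_j(1)F .$$
On the stated event both $\mathbf s$ and $\mathbf s^0$ lie in the square, so the coefficient of $F$ arising from the terms $s_jF$ is exactly $1$. Replacing $\mathbf u(\mathbf s)$ by $\mathbf u(\mathbf s^0)$ in the bridge terms costs at most $C\rho^{-1/2}\max_j\|e_j\|\cdot\tau\max_j\|B_j\|\le C\max_j\|e_j\|$. ∎

A *Poisson sample* of mean size $\nu$ consists of the next $\mathcal N$ unused terms of $X_1,X_2,\dots$, where $\mathcal N$ is an auxiliary Poisson variable with mean $\nu$. Successive Poisson samples are independent Poisson processes. If more than $n$ terms are called for, our estimators return the uniform d.f.

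*Proof of Theorem 2.1.* Take two Poisson samples of mean size $\nu$. They use more than $n$ observations with probability at most $e^{-c\eta^2n}$. Apply Lemma 2.1 independently to all $2m$ cell counts, with $a=1+\eta/4$, $b=0$, $M=L\nu/m$, and $\eta/(4L^2)$ in place of $\eta$. (If $M<1$ the theorem is trivial.)

Let $Y_1,Y_2$ be the cumulative sums of the outputs, divided by $\nu$. Outside an event of probability $CmM^2e^{-c\eta^3n/m}$, they coincide on the grid with $F+\tau W_j\circ F$, where $\nu\tau^2=1+\eta/4$ and the $W_j$ are independent. Finally $\mathbf P\{\tau\|W_j\|>\eta/32\}\le Ce^{-c\eta^2n}$, and Lemma 2.2 applies with $e_j=0$. ∎

## 3. The main result

Fix $\beta>0$ and $L>1$, and let $r=\lceil\beta\rceil$. The class $\mathcal F_\beta$ consists of the d.f.'s that satisfy the following condition.

**Condition 3.1.** $F$ has a density $f\ge1/L$ on $[0,1]$, and
$$\sum_{j<r}\|f^{(j)}\|+\sup_{x\ne y}\frac{|f^{(r-1)}(x)-f^{(r-1)}(y)|}{|x-y|^{\beta-r+1}}\le L.$$

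Fix also an arbitrary $A>0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$, uniformly in $F$. Estimators and constants may depend on $A$.

For $m$ a multiple of $r$, let $\Pi g$ be the continuous function which, on each successive block of $r$ cells, is the polynomial of degree at most $r$ interpolating $g$ at the points $x_i$.

**Theorem 3.1.** (a) *Let $1/\log n\le\eta\le1$. There is an estimator $F_n^*$, which is always an absolutely continuous d.f., and an $m\asymp\eta^3n/\log n$, with the following property. For every $F\in\mathcal F_\beta$ there is a Brownian bridge $B$ such that the centred Gaussian process $G_n=\sqrt{1+\eta}\,\Pi(B\circ F)$ satisfies*
$$\|Z_n^*-G_n\|\le C\eta^{-3(1+\beta)}\varepsilon_n \tag{3.1}$$
*w.o.p. and in the mean.*

(b) *For every nondecreasing estimator there is an $F\in\mathcal F_\beta$ such that*
$$\mathbf E\|Z_n^*-G\|\ge c\,\varepsilon_n$$
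*for every centred Gaussian process $G$ and every coupling.*

In particular, with the outer infimum taken over nondecreasing estimators,
$$\inf_{F_n^*}\ \sup_{F\in\mathcal F_\beta}\ \inf_G\ \mathbf E\big\|\sqrt n(F_n^*-F)-G\big\|\ \asymp\ \frac{(\log n)^{1+\beta}}{n^{1/2+\beta}}.$$

*Proof.* (i) **The upper bound.** Let $m$ be the largest multiple of $r$ not exceeding $\eta^3n/(C_1\ell)$, where $C_1$ is large. By Theorem 2.1, (2.1) holds w.o.p.

The operator $\Pi$ is local, bounded uniformly in $m$, and reproduces polynomials of degree $r$. Taylor's formula and scaling therefore give
$$\|\Pi F-F\|\le Cm^{-1-\beta},\qquad\|(\Pi F)'-f\|\le Cm^{-\beta},$$
$$\|(\Pi g)'\|\le Cm\max_i|g(x_i)-g(x_{i-1})| .$$
The increments of $B\circ F$ over the cells are all $O(\sqrt{\ell/m})$ w.o.p. Hence w.o.p.
$$(\Pi Y)'\ge L^{-1}-Cm^{-\beta}-C\sqrt{m\ell/n}>0,$$
provided $C_1$ is large enough. Also $Y(0)=0$ and $Y(1)=1$ when (2.1) holds.

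Put $F_n^*=\Pi Y$ if this is a d.f. on $[0,1]$, and let $F_n^*$ be uniform otherwise. Then w.o.p.
$$Z_n^*-G_n=\sqrt n\,(\Pi F-F),$$
which gives (3.1). Since $\|Z_n^*\|\le\sqrt n$ and $\mathbf E\|G_n\|^2\le C$, the bound in the mean follows by taking $A$ large.

(ii) **The lower bound.** Monotonicity forces the increments of $G$ over short intervals to have small variance, and we show that the sample cannot support such precision.

Here and in Section 4, fix a $C^\infty$ function $w$ supported in $(0,1)$ with
$$\int w=0,\qquad\int w^2=1,\qquad\gamma:=\int w^3>0,\qquad\kappa:=\int_0^{1/2}w>0. \tag{3.2}$$
Let $h=c_1\ell/n$ and $a=c_2h^\beta$. For small $c_2$, the densities $f_0=1$ and $f_1=1+aw(\cdot/h)$ satisfy Condition 3.1. Suppose that under each of them $\mathbf E\|Z_n^*-G\|\le\sqrt n\,\delta$ for some centred Gaussian $G$. It suffices to prove $\delta\ge\kappa ah/16$, so assume $\delta\le ah$.

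Put $D=F_n^*(h/2)-F_n^*(0)\ge0$. Under $f_j$ there is a normal variable $D_j$, with mean $h/2+j\kappa ah$ and some variance $\sigma_j^2$, such that $\mathbf E_j|D-D_j|\le2\delta$. In particular $\mathbf ED_j^-\le2ah$.

Let $s=Kh/\sqrt\ell$ with $K^2=6/\beta$. If $\sigma_j>s$, then
$$\mathbf ED_j^-\ge h\,\Phi(-2h/s)\ge h\,n^{-\beta/2}>2ah,$$
which is impossible. Hence $\sigma_0,\sigma_1\le s$.

Let $u(y)$ be $y-h/2$ truncated to $[-2s,2s]$. By symmetry $\mathbf Eu(D_0)=0$. For standard normal $N$, the function $t\mapsto\mathbf Eu(h/2+t+\sigma_1N)$ vanishes at $0$ and has derivative at least $1/2$ on $[0,s]$. Since $\kappa ah\le s$, we get $\mathbf Eu(D_1)\ge\kappa ah/2$.

The Kullback–Leibler divergence between the two laws of the sample is at most $na^2h$. By Pinsker's inequality,
$$\kappa ah/2-4\delta\le\mathbf E_1u(D)-\mathbf E_0u(D)\le3sa\sqrt{nh}=3K\sqrt{c_1}\,ah .$$
For small $c_1$ this gives $\delta\ge\kappa ah/16$. Since $\sqrt n\,ah\asymp\varepsilon_n$, the theorem is proved. ∎

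**Remark 1.** By the modulus of continuity of $B$, we have $\mathbf E\|G_n-B\circ F\|\le C(\eta+\sqrt{\ell/m})$. If $\eta\to0$ slowly, then $F_n^*$ has the same limit law as the e.d.f., and it attains $\varepsilon_n$ up to a factor that grows as slowly as we please.

**Remark 2.** The auxiliary randomization can be removed from Theorem 3.1. Round the $Y(x_i)$ to multiples of $n^{-r-2}$ in $[0,1]$, which does not affect the proof. The rounded vector takes $e^{O(n)}$ values, and its conditional law given the order statistics does not depend on $F$. The vector of ranks is uniform on $n!$ points and independent of the order statistics. It can therefore reproduce this conditional law to within $e^{O(n)}/n!$ in total variation.

## 4. The price in variance

We now ask how much the variance must increase before (1.1) can be improved. Put
$$\psi=\psi_n=(n^{-1}\log n)^{\beta/(2\beta+1)}.$$
A centred Gaussian process $G$ has *excess at most $\eta$* if $(1+\eta)\operatorname{Cov}(B\circ F)-\operatorname{Cov}G$ is nonnegative definite.

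**Theorem 4.1.** (a) *For every estimator there is an $F\in\mathcal F_\beta$ such that*
$$\mathbf E\|Z_n^*-G\|\ge cn^{-1/2}\log n$$
*for every centred Gaussian process $G$ of excess at most $c\psi_n$.*

(b) *If $\psi_n\log^2n\le\eta\le1$, there is an estimator such that, for every $F\in\mathcal F_\beta$ and a suitable Brownian bridge $B$,*
$$\big\|Z_n^*-\sqrt{1+\eta}\,B\circ F\big\|\le Cn^{-1/2}(\psi_n/\eta)^{1/2}\log^2n \tag{4.1}$$
*w.o.p. and in the mean.*

(c) *For fixed $0<\eta\le1$, the right side of* (4.1) *can be replaced by $C_\eta n^{-1/2}\psi_n\log n$. Conversely, for every estimator there is an $F\in\mathcal F_\beta$ such that, for every bridge, the left side exceeds $cn^{-1/2}\psi_n$ with probability at least $1/2$.*

Part (a) covers every kernel estimator, with any data-driven bandwidth. By (b), the KMT rate is improved as soon as $\eta/(\psi_n\log^2n)\to\infty$. The estimators in (b) and (c) are randomized and need not be monotone.

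*Proof.* (i) **The lower bound in (a).** Let
$$m=\big\lceil(n/\ell)^{1/(2\beta+1)}\big\rceil,\qquad a=c_1m^{-\beta},\qquad t=a\sqrt{n/m},$$
with $c_1$ small. Then $a\sim c_1\psi$ and $t^2\sim c_1^2\ell$. Put $w_i(x)=w(mx-i+1)$, $f_0=1$, and $f_i=1+aw_i$ for $1\le i\le m$. These densities satisfy Condition 3.1. Let $P_i$ be the law of the sample and the auxiliary variables under $f_i$. By (3.2),
$$\mathrm{KL}(P_i\|P_0)=\frac nm\Big(\frac{a^2}2-\frac{\gamma a^3}6+O(a^4)\Big)\le\frac{t^2}2\Big(1-\frac{\gamma a}4\Big). \tag{4.2}$$

Put $\eta=\gamma a/8$. Suppose that under each $f_i$, $0\le i\le m$, there is a process $G$ of excess at most $\eta$ with $\mathbf E_i\|Z_n^*-G\|\le\delta$. Consider the statistics
$$\xi_j=-\sqrt{nm}\int F_n^*(x)\,w_j'(x)\,dx,\qquad 1\le j\le m.$$
Replacing $Z_n^*$ by $G$ gives, under $f_i$, a Gaussian vector $\zeta$ with
$$\mathbf E_i\max_j|\xi_j-\zeta_j|\le C\sqrt m\,\delta,\qquad \mathbf E_i\zeta_j=t\,\mathbf 1\{j=i\}.$$
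Its covariance is dominated by a diagonal matrix with entries $1+\eta$ for $j\ne i$ and $2$ for $j=i$. Indeed, the $w_j$ have disjoint supports, and $\int w_jf_i=0$ for $j\ne i$.

For $y\in\mathbf R^m$ define
$$\Lambda(y)=\frac1m\sum_je^{ty_j-(1+\eta)t^2/2},\qquad\phi_i(y)=ty_i-\frac{(1+\eta)t^2}2-\log^+\frac{\Lambda(y)}2 .$$
Then $m^{-1}\sum_ie^{\phi_i}=\min(\Lambda,2)$. This function and each $\phi_i$ are $2t$-Lipschitz for the maximum norm.

Average the variational inequality
$$\mathrm{KL}(P_i\|P_0)\ge\mathbf E_i\phi_i(\xi)-\mathbf E_0e^{\phi_i(\xi)}+1$$
over $i\ge1$, and replace $\xi$ by $\zeta$. Since $\mathbf E_0\Lambda(\zeta)\le1$, we obtain from (4.2)
$$\frac{t^2}2\Big(1-\frac{\gamma a}4\Big)\ge\frac{(1-\eta)t^2}2-\max_i\mathbf E_i(\Lambda(\zeta)-2)^+-Ct\sqrt m\,\delta. \tag{4.3}$$

The function $(\Lambda-2)^+$ is convex. By Jensen's inequality we may bound its expectation by taking the $\zeta_j$ independent, with the dominating variances. With $q=2\beta+4$, the Marcinkiewicz–Zygmund inequality then gives
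$$\mathbf E(\Lambda-2)^+\le\mathbf E|\Lambda-1|^q\le C_qm^{-q/2}e^{Cq^2t^2}\le m^{-\beta-1},$$
if $c_1$ is small. This is $o(at^2)$. Hence (4.3) yields $\delta\ge cta/\sqrt m=ct^2/\sqrt n$, which proves (a).

(ii) **The lower bound in (c).** Keep the same densities. For small $c_1$, the right side of (4.2) is at most $\frac14\log m$. By Fano's inequality, every rule for identifying $i\in\{1,\dots,m\}$ succeeds with probability at most $1/3$ for some $i$. We show that too good an approximation would reveal $i$ through the quadratic variation.

Choose an interval on which $w\ge c_2>0$, and let $\Delta_j$ be its copy in the $j$th cell. Divide $\Delta_j$ into $k=\lceil Kn/m\rceil$ equal intervals $I$, of length $u\asymp(Kn)^{-1}$. The seminorms
$$R_j(g)=\Big(\frac1{ku}\sum_{I\subset\Delta_j}g(I)^2\Big)^{1/2}$$
satisfy $R_j(g)\le2\|g\|/\sqrt u$.

Let $F$ have density $f_i$, and write $B(x)=W(x)-xW(1)$ with a Wiener process $W$. Then $R_j(W\circ F)$ is a variable $(\chi_k^2/k)^{1/2}$ for $j\ne i$, and is at least $(1+c_2a)^{1/2}$ times such a variable for $j=i$. With probability tending to one, all $m$ of these variables are within $C\sqrt{\ell/k}\le Ca/\sqrt K$ of $1$. Moreover,
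$$R_j\big(\sqrt n(F-\mathrm{id})\big)\le Ca/\sqrt K,\qquad\max_jR_j(W(1)F)=o_P(a).$$

Fix $K$ large. Outside an event of probability $o(1)$, the index maximizing $R_j(\sqrt n(F_n^*-\mathrm{id}))$ then equals $i$ whenever the left side of (4.1) is at most $ca\sqrt u$. Since $a\sqrt u\asymp\psi/\sqrt n$, the assertion follows.

(iii) **The upper bounds.** On long intervals we cancel the skewness by giving a few observations a large negative weight. On short intervals we use quantile transforms with estimated parameters.

Let $\hat f$ be an estimator with values in $[1/L,L]$ such that $\|\hat f-f\|\le C\psi$ w.o.p. By Bernstein's inequality, the truncated projection estimator on piecewise polynomials of degree $r-1$, with $\lceil(n/\ell)^{1/(2\beta+1)}\rceil$ cells, has this property. It may use the whole sample, since it will not enter the definition of any Wiener process.

For a dyadic interval $I$ with left half $I'$, put
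$$p_I=F(I')/F(I),\qquad v_I=F(I)\,p_I(1-p_I),$$
and define $\hat p_I,\hat v_I$ in the same way from $\hat f$. Both $p_I$ and $\hat p_I$ lie in $[p_0,1-p_0]$, where $p_0=1/(2L^2)$. W.o.p.,
$$\hat p_I-p_I=O(\psi),\qquad\hat v_I/v_I=1+O(\psi)\qquad\text{for all }I.$$

If $\xi_*$ and the $\xi_I$ are independent standard normal variables, Lévy's construction shows that
$$Y^0(0)=0,\qquad Y^0(1)=1+\tau\xi_*,\qquad Y^0(I')=p_IY^0(I)+\tau\sqrt{v_I}\,\xi_I \tag{4.4}$$
defines $Y^0=F+\tau W\circ F$, with $W$ a Wiener process. We shall define an estimator $Y$, with $Y(0)=0$, by a similar recursion. The error $E=Y-Y^0$ will satisfy relations
$$E(I')=pE(I)+e_I,\qquad0\le p\le1. \tag{4.5}$$
Thus its value at the midpoint of $I$ differs by $e_I$ from a convex combination of its values at the endpoints. Each level therefore increases the maximal error by at most $\max|e_I|$.

Below, $U$, $U_*$ and the $U_I$ are auxiliary independent variables, uniform on $(-\frac12,\frac12)$.

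*Long intervals.* For (b), let $h$ be a power of $2$ with $nh\asymp(\eta\psi)^{-1}$, and let $J=\lceil16/\eta\rceil$. Take Poisson samples with counting functions $N,N'$ and mean sizes $\nu,\ \nu J^{-3}$. Put
$$S=N-JN',\qquad\nu_1=\nu(1-J^{-2}),\qquad\tau^2=\nu(1+J^{-1})/\nu_1^2 .$$
Then $1\le\nu\tau^2\le1+\eta/4$. The variable $S(I)$ has mean $\nu_1F(I)$, variance $V_I=\nu_1^2\tau^2F(I)$, and third cumulant zero.

For $|I|\ge2h$, let $H_I$ be the conditional d.f. of $S(I')+U_I$ given $S(I)$, and put $\xi_I=\Phi^{-1}(H_I(S(I')+U_I))$. Define $\xi_*$ in the same way from $S(1)+U_*$, without conditioning. Since $S$ has independent increments, successive conditioning shows that these variables are independent and standard normal.

**Lemma 4.1.** *W.o.p., for all dyadic $I$ with $|I|\ge2h$,*
$$S(I')+U_I-p_IS(I)=\nu_1\tau\sqrt{v_I}\,\xi_I+O\big(J\ell^2/\sqrt{n|I|}\big),$$
*and $S(1)+U_*=\nu_1(1+\tau\xi_*)+O(J\ell^2/\sqrt n)$.*

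*Proof.* Let $|I|\ge h$, $V=V_I$, and $\delta=J\ell^2/V$. By the choice of $h$ and the assumption on $\eta$, we have $J^2\ell/V\to0$ and $\delta=O(\psi\ell^2)$. The cumulant generating function of $S(I)-\nu_1F(I)$ is
$$g(z)=\nu F(I)\big[e^z-1-z+J^{-3}(e^{-Jz}-1+Jz)\big].$$
For $|z|\le1/J$ it equals $\frac12Vz^2+O(VJ|z|^4)$.

For each fixed $K$, Chernoff's bound gives
$$\mathbf P\big\{|S(I)-\nu_1F(I)|>K\sqrt{V\ell}\big\}\le3n^{-K^2/2}. \tag{4.6}$$
Also, for integers $s$ such that $y=s-\nu_1F(I)$ satisfies $|y|\le K\sqrt{V\ell}$,
$$\mathbf P\{S(I)=s\}=\varphi_V(y)(1+O(\delta)). \tag{4.7}$$
Indeed, with $\theta=y/V$, this probability equals
$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{g(\theta+iu)-(\theta+iu)y}\,du .$$
For $|u|\le K'\sqrt{\ell/V}$ the integrand is $e^{-y^2/(2V)-Vu^2/2}(1+O(\delta))$. For all $|u|\le\pi$ we have $\operatorname{Re}g(\theta+iu)\le g(\theta)-cVu^2$, so the remaining part is negligible when $K'$ is large.

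Now let $|I|\ge2h$, and put
$$\sigma^2=Vp_I(1-p_I)=\nu_1^2\tau^2v_I,\qquad z_I=\big(S(I')+U_I-p_IS(I)\big)/\sigma.$$
Choose $K$ so that w.o.p. none of the events in (4.6) occurs. Then $|z_I|\le K_1\sqrt\ell$ for a constant $K_1$.

Condition on a value of $S(I)$ outside the event in (4.6). Applying (4.7) to $I$ and its two halves shows that, for any fixed $K_2$,
$$\mathbf P\{S(I')=s\mid S(I)\}=\varphi_{\sigma^2}(s-p_IS(I))(1+O(\delta))$$
when $|s-p_IS(I)|\le K_2\sigma\sqrt\ell$. By (4.6) for $I'$ and (4.7) for $I$, the conditional mass outside this range is $O(\delta\,\Phi(-K_1\sqrt\ell))$ if $K_2$ is large.

Within the range, replacing $\varphi_{\sigma^2}$ on each unit interval by its midpoint value changes a tail integral by a relative amount $O(\ell/\sigma^2)=O(\delta)$. Therefore
$$H_I(p_IS(I)+\sigma z)=\Phi(z)+O\big(\delta\,\Phi(-|z|)\big),\qquad|z|\le K_1\sqrt\ell .$$
Since $\Phi(-|z|)\le C\varphi_1(z)$ and $\delta\sqrt\ell\to0$, we get $\xi_I=z_I+O(\delta)$. Multiplication by $\sigma$ gives the first assertion. The second follows by the same argument without conditioning. ∎

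Define $\nu_1Y(1)=S(1)+U_*$ and, for $|I|\ge2h$,
$$\nu_1Y(I')=S(I')+U_I+\hat p_I\big(\nu_1Y(I)-S(I)\big).$$
By induction $|\nu_1Y(I)-S(I)|\le1/(2p_0)$. Lemma 4.1 therefore gives (4.5), with $p=p_I$ and
$$ne_I=O\big(J\ell^2/\sqrt{n|I|}+\psi\big).$$
Summing over the levels, we find that w.o.p.
$$|E|\le Cn^{-1}(\psi/\eta)^{1/2}\ell^2\quad\text{on the grid of mesh }h. \tag{4.8}$$

*Short intervals.* Let $X$ be binomial with parameters $k\ge0$ and $p$. Let $H_{k,p}$ be the d.f. of $X+U$, and put $Q_{k,p}=\Phi^{-1}\circ H_{k,p}$.

**Lemma 4.2.** *For $p_0\le p\le1-p_0$ and $-\frac12<y<k+\frac12$,*
$$\Big|\frac{\partial}{\partial p}Q_{k,p}(y)+\sqrt{\frac k{p(1-p)}}\Big|\le C\big(1+|Q_{k,p}(y)|\big).$$

*Proof.* The case $k=0$ is trivial. The variable $Z=Q_{k,p}(X+U)$ is standard normal, and we have the Tusnády-type inequality
$$|R|\le C(1+Z^2),\qquad R:=X-kp-\sqrt{kp(1-p)}\,Z. \tag{4.9}$$
A version uniform in $p$ follows from the theorem of Zubkov and Serov [16]. It states that
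$$\Phi\big(\sqrt k\lambda(j/k)\big)\le\mathbf P\{X\le j\}\le\Phi\big(\sqrt k\lambda((j+1)/k)\big),\qquad0\le j<k,$$
where
$$\lambda(x)=\operatorname{sign}(x-p)\Big(2x\log\frac xp+2(1-x)\log\frac{1-x}{1-p}\Big)^{1/2}.$$
Extend $\lambda^{-1}$ to $\mathbf R$ by the constants $0$ and $1$. Then $|X-k\lambda^{-1}(Z/\sqrt k)|\le1$, and $\lambda^{-1}(t)=p+\sqrt{p(1-p)}\,t+O(t^2)$ for all $t$. This is (4.9).

Put $z=Q_{k,p}(y)$. Differentiating the binomial probabilities gives
$$\varphi_1(z)\frac{\partial z}{\partial p}=\frac{\mathbf E[X-kp;\,Z\le z]}{p(1-p)}=-\sqrt{\frac k{p(1-p)}}\;\varphi_1(z)+\frac{\mathbf E[R;\,Z\le z]}{p(1-p)} .$$
Since $\mathbf ER=0$, the last expectation is at most $C\,\mathbf E[1+Z^2;Z>|z|]\le C(1+|z|)\varphi_1(z)$ in absolute value. ∎

For dyadic $I$ with $n^{-2}<|I|\le h$, put $k=N(I)$ and
$$\zeta_I=Q_{k,p_I}(N(I')+U_I),\qquad\hat\zeta_I=Q_{k,\hat p_I}(N(I')+U_I).$$
The $\zeta_I$ are independent standard normal variables, independent of everything used to define $\xi_*$ and the $\xi_I$ with $|I|\ge2h$. Take auxiliary independent variables $\zeta_I'$ with law $N(0,\tau^2-1/\nu)$. Continue (4.4) with $\tau\xi_I=\nu^{-1/2}\zeta_I+\zeta_I'$, and define
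$$Y(I')=\hat p_IY(I)+\sqrt{\hat v_I}\,\big(\nu^{-1/2}\hat\zeta_I+\zeta_I'\big).$$
Then (4.5) holds with $p=\hat p_I$ and
$$e_I=(\hat p_I-p_I)Y^0(I)+\sqrt{v_I/\nu}\,(\hat\zeta_I-\zeta_I)+\big(\sqrt{\hat v_I}-\sqrt{v_I}\big)\big(\nu^{-1/2}\hat\zeta_I+\zeta_I'\big). \tag{4.10}$$

By Gaussian and Poisson tail bounds, w.o.p. the quantities
$$\zeta_I,\qquad\sqrt n\,\zeta_I',\qquad\sqrt k-\sqrt{\nu F(I)},\qquad\sqrt{n/|I|}\,\big(Y^0(I)-F(I)\big)$$
are $O(\sqrt\ell)$ for all these $I$. In particular $\psi\sqrt k=O(1)$, because $\psi^2nh=O(1)$. Lemma 4.2 and Gronwall's inequality give
$$\hat\zeta_I-\zeta_I=\sqrt{\frac k{p_I(1-p_I)}}\;(p_I-\hat p_I)+O(\psi\sqrt\ell).$$
The first two terms of (4.10) thus have the leading parts $(\hat p_I-p_I)F(I)$ and $(p_I-\hat p_I)F(I)$, which cancel. What remains is $e_I=O(\psi\sqrt{\ell|I|/n})$.

Interpolate $Y$ linearly on the last grid, and complete (4.4) with fresh normal variables. W.o.p. this adds an error $O(n^{-3/2}\sqrt\ell)=O(\psi/n)$. The short intervals therefore contribute in total
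$$O\big(n^{-1}\psi\sqrt{\ell nh}\big). \tag{4.11}$$
With our choice of $h$, the bound (4.8) extends to all of $[0,1]$.

*Conclusion.* Carry out the construction twice, with disjoint Poisson samples and fresh auxiliary variables. The total mean size is at most $(1-c\eta)n$, so w.o.p. no more than $n$ observations are used. The two Wiener processes are independent, and the event in Lemma 2.2 holds w.o.p. That lemma gives (4.1). To obtain the bound in the mean, replace the estimator by the uniform d.f. when its norm exceeds $2$.

For the upper bound in (c), take instead $h\asymp C_\eta\ell/n$, with $C_\eta$ large. Apply Lemma 2.1 to the counts of $N$ as in the proof of Theorem 2.1. This gives $Y=Y^0$ w.o.p. on the grid of mesh $h$, by a coupling that involves only those counts and auxiliary variables. Treat the short intervals as before. The error (4.11) is now $O(\psi\ell/n)$, and the same concluding step applies. This proves Theorem 4.1. ∎

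**Remark 3.** The lower bounds in Theorems 3.1(b) and 4.1(a) concern the mean distance. They do not exclude closer couplings outside events whose probability tends to zero slowly. We do not claim that the exponent $1/2$ of $\psi_n/\eta$ in (4.1) is optimal.

## 5. Some applications

(i) **Multinomial experiments.** The estimator of Theorem 2.1 uses only the cells in which the observations fall. Consider the multinomial experiment with $n$ trials and $m$ cell probabilities in $[(Lm)^{-1},L/m]$. By sufficiency, its Le Cam deficiency with respect to the normal experiment with the same mean and $1+\eta$ times the covariance is at most
$$Cn^2\exp(-c\eta^3n/m).$$
This is $O(n^{-A})$ for $m$ as large as $c\eta^3n/\log n$. For $\eta=0$, Carter's bound [3] on the two-sided distance is $Cm\log m/\sqrt n$.

(ii) **Approximation of any polynomial order in any dimension.** If monotonicity is given up, the restriction in Theorem 3.1(b) disappears, and no smoothness is needed.

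**Theorem 5.1.** *Let $d\ge1$, $L\ge1$ and $A>0$. There are an estimator $F_n^*$ and a covariance function $\Gamma_n$, both computed from the data and auxiliary randomization, with the following property. For every d.f. $F$ on $[0,1]^d$ with density at most $L$, there is a process $G_n$ which, given $\Gamma_n$, is centred Gaussian with covariance $\Gamma_n$, and*
$$\mathbf P\{\|Z_n^*-G_n\|>n^{-A}\}\le Cn^{-A}. \tag{5.1}$$
*Moreover, $Z_n^*$ has the same weak limit as the empirical process.*

*Proof.* Let $\Pi_j$ be linear interpolation on $[0,1]$ with mesh $2^{-j}$. Choose $j_0$ with $2^{j_0d}\asymp\sqrt n$, and put $j^*=j_0+\lceil(A+1)\log_2n\rceil$. Let $D_{j_0}=\Pi_{j_0}$ and $D_j=\Pi_j-\Pi_{j-1}$ for $j>j_0$.

For $\mathbf j\in\mathcal J=\{j_0,\dots,j^*\}^d$, let $D_{\mathbf j}$ be the corresponding tensor product. It uses only values on a product grid, whose cell volume we call $\omega_{\mathbf j}$. Since $F$ is Lipschitz,
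$$\Big\|\sum_{\mathbf j}D_{\mathbf j}F-F\Big\|=O(n^{-A-1}). \tag{5.2}$$

Assign to $\mathbf j_0=(j_0,\dots,j_0)$ a Poisson sample of mean size $\nu_0=n(1-1/\ell)$. Take a Poisson sample of mean size $\nu'=n/(2\ell|\mathcal J|)$ for each other index, and one more as a pilot. W.o.p. these use at most $n$ observations.

For $\mathbf j_0$, put $M=L\nu_0\omega_{\mathbf j_0}\asymp\sqrt n$ and $\eta=n^{-1/8}$. The pilot gives estimates $\hat\mu_I\in[0,M]$ of the cell means $\mu_I$, and the event
$$\Omega_n=\big\{\max_I|\hat\mu_I-\mu_I|\le\eta M\big\}$$
holds w.o.p. Conditionally on the pilot, apply Lemma 2.1 to each count with $a=0$ and $b=\hat\mu_I+2\eta M$. Let $Y$ and $\hat F$ be the cumulative sums of the outputs and of the $\hat\mu_I$, divided by $\nu_0$. Put $Y_{\mathbf j_0}=Y-(Y(\mathbf 1)-1)\hat F$.

For $\mathbf j\ne\mathbf j_0$, apply Lemma 2.1 with
$$a=0,\qquad b=M=2L\nu'\omega_{\mathbf j}+C_1\ell,$$
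and $1/2$ in place of $\eta$. Let $Y_{\mathbf j}$ be the cumulative sum of the outputs, divided by $\nu'$.

Define $F_n^*=\sum_{\mathbf j}D_{\mathbf j}Y_{\mathbf j}$. There are polynomially many cells. Hence, if $C_1$ is large, w.o.p. all outputs coincide with variables that, given the pilot, are independent and normal, with the true cell means and the known variances $b$. Let $Y_{\mathbf j}^0$ be built from these normal variables, and put
$$G_n=\sqrt n\sum_{\mathbf j}D_{\mathbf j}(Y_{\mathbf j}^0-F).$$
Given the pilot, $G_n$ is centred Gaussian with a known covariance $\Gamma_n$. Now (5.1) follows from (5.2).

It remains to identify the limit. For $\mathbf j\ne\mathbf j_0$, the error $Y_{\mathbf j}^0-F$ is a Brownian sheet on the grid, with variance parameter $b/(\nu'^2\omega_{\mathbf j})$. For a Wiener process $W$ we have $\operatorname{Var}D_{j_0}W(x)\le1$, and $\operatorname{Var}D_jW(x)\le2^{-j}$ for $j>j_0$. The $\mathbf j$th term of $G_n$ therefore has variance at most
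$$n\big(2L\,2^{-j_0}/\nu'+C_1\ell\,2^{j_0d}/\nu'^2\big)=O(n^{-c}).$$
Its supremum is attained at one of polynomially many grid points, and $|\mathcal J|=O(\ell^d)$. So the sum of these terms tends to zero uniformly, in probability.

On $\Omega_n$, the error at $\mathbf j_0$ before tying down is distributed as $\nu_0^{-1/2}W_F$ plus independent Gaussian noise of variance $O(n^{-9/8})$ at each grid point. Here $W_F$ is the continuous Brownian sheet with intensity $F$. Also $\hat F-F=O(n^{-1/8})$ on the grid. Thus, uniformly on $\Omega_n$, the conditional law of $G_n$ converges to that of $B_F=W_F-W_F(\mathbf 1)F$, which is the limit of the empirical process. ∎

(iii) **Confidence bands.** For $d\ge2$ the Kolmogorov statistic is not distribution-free. Nevertheless, let $0<\alpha<1$, and let $q_n$ be the $(1-\alpha)$-quantile of $\|G_n\|$ given $\Gamma_n$, which is a statistic. For every fixed $F$ as in Theorem 5.1,
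$$\mathbf P\big\{\|F_n^*-F\|\le q_n/\sqrt n\big\}=1-\alpha+O(n^{-A}). \tag{5.3}$$

To see this, note that the conditional d.f. $H$ of $\|G_n\|$ is log-concave [1]. For $0<\epsilon\le q_n/4$ this gives
$$H(q_n+\epsilon)-H(q_n-\epsilon)\le8\epsilon\,|\log H(q_n/2)|/q_n .$$
The law of $\|B_F\|$ has no atom at zero and charges every neighborhood of zero. Hence $q_n$ and $H(q_n/2)$ are bounded away from zero on $\Omega_n$, and (5.3) follows from (5.1). The band has asymptotically the same width as the Kolmogorov band around the e.d.f., and its coverage error has any prescribed polynomial order.
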